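\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\den}{den}

\title{Stable Matching under Changed Preferences:\\ How Fractional Is the Robust Polytope?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two stable matching instances on the same $n$ workers and $n$ firms, with strict and complete lists, that differ in the lists of at most $p$ workers and $q$ firms, where $1\le p\le q$. Their \emph{robust polytope} is the intersection of their stable matching polytopes. Gangam, Mai, Raju and Vazirani proved that it is integral for $p=1$ and need not be for $p=q=2$. We ask what lies beyond this threshold, and find a second one.

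For $p=2$, every vertex is a uniform lottery over at most $q$ stable matchings. For $p=3$ and unrestricted $q$, every rational polytope is affinely isomorphic to a robust polytope, which can be constructed in polynomial time. The denominator of a vertex is always at most $2^{(p-1)(q-1)}$, whatever $n$ is, and for $p\ge3$ and $q$ above an absolute constant the robust polytope can be a single point of denominator $2^{\Omega(pq)}$. The threshold is also computational. Deciding whether $T$ periods can be divided among the worker--firm pairs so that the division can be carried out by stable matchings in either instance takes polynomial time for $p=2$, and is NP-complete for $p=3$.
\end{abstract}

\section{Introduction}

The stable matchings of a Gale--Shapley instance~\cite{GS62} are the vertices of a polytope with a short linear description~\cite{Van89,Rot92}. The other points of this polytope can be read as lotteries or as time-sharing arrangements~\cite{RRV93}. When the preferences may change from an instance $A$ to an instance $B$, one looks for a \emph{robust} stable matching, meaning one that is stable in both~\cite{MV18}. The corresponding fractional object is the intersection of the two polytopes, which we call the \emph{robust polytope}.

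Gangam, Mai, Raju and Vazirani~\cite{GMRV23} classify pairs $(A,B)$ by their \emph{type} $(p,q)$, which bounds the numbers of workers and of firms whose lists change. They prove that the robust polytope is integral for type $(1,n)$, and show by a half-integral example that this fails for type $(2,2)$. Their classification does not distinguish among the types beyond that point.

The fractional points have a use of their own. Suppose that a market runs for $T$ periods, and that contracts must fix the number of periods that each worker spends at each firm before it is known whether $A$ or $B$ holds. The calendar is drawn up afterwards, and every period should be stable. Such contracts correspond exactly to the points $x$ of the robust polytope for which $Tx$ is integral (Lemma~\ref{lem:period}). They may exist when no robust stable matching does, and the denominators in the polytope determine how long they must run.

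\subsection{Our contributions}

We study the following question.

\begin{question}\label{q:main}
How far from integral can the robust polytope be, as a function of the type $(p,q)$?
\end{question}

A natural guess is that it is half-integral, like the standard relaxations for stable roommates~\cite{AR94} and for popular matchings~\cite{HK21}. We show that this is far from true, and answer three forms of the question.
\begin{itemize}
\item How large can the denominator of a vertex be?
\item Which polytopes occur as robust polytopes?
\item Can one decide efficiently whether a contract for $T$ periods exists?
\end{itemize}
By symmetry let $p\le q$. Figure~\ref{fig:summary} collects the answers.

For two instances, every vertex has denominator at most $2^{(p-1)(q-1)}$ (Theorem~\ref{thm:upper}). The bound does not involve the size of the market. It recovers the integrality theorem of~\cite{GMRV23} at $p=1$, and shows that type $(2,2)$ is always half-integral.

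For $p=2$ the truth is much smaller. The fractional vertices come from directed cycles in a graph on the changed firms, and each is a uniform lottery over at most $q$ stable matchings. This holds for any number of instances, and gives a polynomial-time algorithm for the contract problem (Theorem~\ref{thm:two}). The denominator $q$ is attained when $n\ge 30q$ (Corollary~\ref{cor:twotight}).

A third changed worker removes all such structure. Every rational polytope is affinely isomorphic to a robust polytope of type $(3,n)$, by a polynomial-time construction (Theorem~\ref{thm:universal}). The contract problem becomes NP-complete (Corollary~\ref{cor:hard}), although a single robust stable matching can still be found in polynomial time when one exists. Finally, for all $3\le p\le q\le n$ with $q$ sufficiently large, the exponent $(p-1)(q-1)$ is optimal up to a constant factor (Theorem~\ref{thm:lower}).

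\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Type} & \textbf{Largest denominator} & \textbf{Geometry} & \textbf{$T$ periods?}\\ \hline
$(1,q)$ & $1$ \cite{GMRV23} & integral \cite{GMRV23} & P \cite{GMRV23}\\
$(2,q)$ & $q$ [Thm.~\ref{thm:two}, Cor.~\ref{cor:twotight}] & averages over cycles [Thm.~\ref{thm:two}] & P [Thm.~\ref{thm:two}]\\
$(3,n)$ & $2^{\Theta(n)}$ [Thms.~\ref{thm:upper}, \ref{thm:lower}] & universal [Thm.~\ref{thm:universal}] & NP-complete [Cor.~\ref{cor:hard}]\\
$(p,q)$, $p\ge3$ & $2^{\Theta(pq)}$ [Thms.~\ref{thm:upper}, \ref{thm:lower}] & -- & --\\
$(n,n)$ & $2^{\Theta(n^2)}$ [Thms.~\ref{thm:upper}, \ref{thm:lower}] & universal [Thm.~\ref{thm:universal}] & NP-complete [Cor.~\ref{cor:hard}]\\ \hline
\end{tabular}
\caption{The robust polytope of two instances, for $p\le q$. The lower bound in the second row needs $n\ge30q$. The exponential lower bounds need $q$ above an absolute constant and hold for every $n\ge q$.}
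\label{fig:summary}
\end{figure}

\section{Related Work}

Mai and Vazirani~\cite{MV18} and Gangam et al.~\cite{GMRV22} studied robust stable matchings when a single list changes. The work closest to ours is that of Gangam et al.~\cite{GMRV23}, later consolidated in~\cite{GMRV26}. The types, the robust polytope, and the idea of rounding one point in both instances with the same parameter all come from there. Miyazaki and Okamoto~\cite{MO19} proved that the existence of a robust stable matching is NP-complete for unrestricted changes. Related models with several profiles appear in~\cite{ABG16,CNS18}. We know of no earlier study of the denominators of robust polytopes, or of which polytopes occur.

For one instance, the polytope was described by Vande Vate~\cite{Van89} and Rothblum~\cite{Rot92}. Abeledo, Blum and Rothblum~\cite{ABR96} and Teo and Sethuraman~\cite{TS98} decomposed its points along chains of stable matchings, and our upper bounds rest on this decomposition. Lotteries over stable matchings are also called \emph{ex-post stable}~\cite{AK19,ACB24}. The term ``robust ex-post stability'' in those papers concerns all decompositions under one profile, and is a different notion from ours.

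Universality is known for other small extensions of integral linear programs. Itai~\cite{Ita78} reduced linear programming to two-commodity flow. De Loera and Onn~\cite{DO06} represented every rational polytope as an $r\times c\times 3$ transportation polytope. Theorem~\ref{thm:universal} is modeled on their result and borrows three of their devices: binary expansion of coefficients, complementary variables, and a cycle of constraints that makes the copies of a variable equal.

Blair~\cite{Bla84} realized every finite distributive lattice by a stable matching instance. Our way of reading preference lists off a sequence of matchings follows Irving and Leather~\cite{IL86}. The additional task here is to realize two sequences at once, with few changed agents and in a small market (Lemma~\ref{lem:realize}).

\section{Preliminaries}

\subsection{Stable matchings and their lattice}

An instance has $n$ workers and $n$ firms, each with a strict order on the whole of the other side. Matchings are perfect unless we call them partial. We identify a matching $M$ with its $0/1$ matrix and write $M(v)$ for the partner of the agent $v$. It is \emph{stable} if no worker and firm both prefer each other to their partners.

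We use the following standard facts~\cite{GI89}. If $M$ and $M'$ are stable, there is a stable matching $M\vee M'$ that gives each worker the worse, and each firm the better, of its two partners. There is also a stable matching $M\wedge M'$ that does the opposite. The stable matching that is best for all firms is worst for all workers.

\subsection{The stable matching polytope}

Let $\calS_I$ be the convex hull of the stable matchings of the instance $I$. By~\cite{Van89}, it consists of the doubly stochastic matrices $x$ with
\[
\sum_{f' <^I_w f} x_{wf'}\;\le\;\sum_{w' >^I_f w} x_{w'f}\qquad\text{for all } w,f .
\]
Fix $x\in\calS_I$. Each worker $w$ cuts $[0,1)$ into consecutive intervals of lengths $x_{wf}$, from its best firm to its worst. Each firm $f$ cuts $[0,1)$ into consecutive intervals of lengths $x_{wf}$, from its worst worker to its best. All intervals are closed on the left and open on the right, and may be empty.

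\begin{theorem}[Teo and Sethuraman~\cite{TS98}]\label{thm:ts}
The worker $w$ and the firm $f$ assign the same interval $J^I_{wf}$ to the pair $wf$. For every $\theta\in[0,1)$, the set $\mu^I_\theta=\{wf:\theta\in J^I_{wf}\}$ is a stable matching of $I$. In particular $x=\int_0^1\mu^I_\theta\,d\theta$.
\end{theorem}

\subsection{Robust polytopes and schedules}

Instances $A_1,\dots,A_k$ on the same agents are of \emph{type $(p,q)$} if there are a set $P$ of $p$ workers and a set $Q$ of $q$ firms such that every agent outside $P\cup Q$ has the same list in all $k$ instances. We assume $1\le p\le q\le n$, and write $A,B$ for the instances when $k=2$. The \emph{robust polytope} is
\[
\calR=\calS_{A_1}\cap\dots\cap\calS_{A_k}.
\]
Its integer points are the robust stable matchings. The \emph{denominator} $\den(x)$ of a rational vector $x$ is the least positive integer $T$ for which $Tx$ is integral.

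A \emph{bundle} is a tuple $(M^1,\dots,M^k)$ of matchings that agree outside $P\times Q$, where $M^i$ is stable in $A_i$. For $x\in\calR$, write $J^i_{wf}$ and $\mu^i_\theta$ for the intervals and matchings of Theorem~\ref{thm:ts} in $A_i$. The next observation is used for workers in~\cite{GMRV23}; we need it for both sides.

\begin{lemma}\label{lem:bundle}
Let $x\in\calR$. If $w\notin P$ or $f\notin Q$, then $J^i_{wf}$ does not depend on $i$. Hence $(\mu^1_\theta,\dots,\mu^k_\theta)$ is a bundle for every $\theta$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:ts}, $J^i_{wf}$ is determined by $x$ and the list of $w$, and also by $x$ and the list of $f$.
\end{proof}

\begin{definition}
A \emph{robust schedule of length $T$} consists of a sequence of $T$ stable matchings of $A_i$ for each $i$, such that every pair occurs equally often in all $k$ sequences.
\end{definition}

\begin{lemma}\label{lem:period}
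A robust schedule of length $T$ exists if and only if $Tx$ is integral for some $x\in\calR$.
\end{lemma}

\begin{proof}
The common average of the sequences is such a point. Conversely, given $x$, use the matchings $\mu^i_{j/T}$ for $0\le j<T$. The half-open interval $J^i_{wf}$ contains exactly $Tx_{wf}$ of the points $j/T$.
\end{proof}

\section{Results}

Section~\ref{sec:upper} bounds the denominators for all types, and Section~\ref{sec:two} treats $p=2$. Section~\ref{sec:scripts} gives a general way of building pairs of instances. We apply it to prove universality in Section~\ref{sec:three} and the lower bound in Section~\ref{sec:lower}. The one statement marked ${}^\dagger$ is proved in Appendix~\ref{app:proof}.

\subsection{An upper bound on denominators}\label{sec:upper}

We describe a vertex by the endpoints of its intervals. In these coordinates, agreement between the instances is a totally unimodular system with $(p-1)(q-1)$ additional columns.

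\begin{theorem}\label{thm:upper}
Let $A_1,\dots,A_k$ be of type $(p,q)$, and let $d=(p-1)(q-1)$. Every vertex of $\calR$ has denominator at most $k^d$. For each $i$, it is a convex combination of at most $(k-1)d+1$ stable matchings of $A_i$.
\end{theorem}

\begin{proof}
Let $x$ be a vertex, and let $0=\theta_0<\theta_1<\dots<\theta_{m+1}=1$ be the endpoints of all the nonempty intervals $J^i_{wf}$. For $\tau\in\RR^m$, put $\tau_0=0$, $\tau_{m+1}=1$ and
\[
x^i(\tau)=\sum_{t=0}^m(\tau_{t+1}-\tau_t)\,\mu^i_{\theta_t}.
\]
Then $x^i(\bar\theta)=x$ for $\bar\theta=(\theta_1,\dots,\theta_m)$, and $x^i(\tau)\in\calS_{A_i}$ whenever $\tau_0\le\dots\le\tau_{m+1}$.

Fix $w_1\in P$ and $f_1\in Q$, and let $E=(P\setminus\{w_1\})\times(Q\setminus\{f_1\})$, so that $|E|=d$. The matrices $x^1(\tau),\dots,x^k(\tau)$ have all row and column sums equal to $1$, and agree outside $P\times Q$ by Lemma~\ref{lem:bundle}. They are therefore equal as soon as they agree on $E$. Consider the system
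\begin{equation}\label{eq:system}
x^i_e(\tau)-z_e=0\qquad(1\le i\le k,\ e\in E)
\end{equation}
in the unknowns $(\tau,z)\in\RR^m\times\RR^E$. It has a solution with $\tau=\bar\theta$.

We claim that this solution is unique. Since $\tau$ determines $z$, another solution has $\tau=\bar\theta+\delta$ with $\delta\neq0$. For small $\varepsilon>0$, the points $x^\pm=x^i(\bar\theta\pm\varepsilon\delta)$ do not depend on $i$, lie in $\calR$, and have midpoint $x$. Choose $t$ with $\delta_t\ne0$. The point $\theta_t$ separates two intervals of some worker $w$ in some $A_i$. Let $F$ be the set of firms whose nonempty intervals $J^i_{wf}$ lie before $\theta_t$. Then $\sum_{f\in F}x^i_{wf}(\tau)=\tau_t$ for every $\tau$. Hence $x^+\ne x^-$, which contradicts that $x$ is a vertex.

Thus the matrix of~\eqref{eq:system} has full column rank. In particular $m+d\le kd$, which gives the second assertion. Choose $m+d$ linearly independent rows, and let $\Delta$ be their determinant. Because $J^i_e$ is an interval, $x^i_e(\tau)$ is either $0$ or a difference $\tau_b-\tau_a$. So within the $\tau$-columns each row has at most one $+1$, at most one $-1$, and no other nonzero entry. These columns therefore form a totally unimodular matrix. Each of the $d$ remaining columns is the negative of a sum of at most $k$ unit vectors. Expanding along them writes $\Delta$ as a sum of at most $k^d$ terms from $\{0,\pm1\}$, so $|\Delta|\le k^d$.

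The constant terms of~\eqref{eq:system} are integers. By Cramer's rule $\Delta\bar\theta$ is integral, and hence so is $\Delta x$.
\end{proof}

\subsection{Two changed workers}\label{sec:two}

Let $P=\{w_1,w_2\}$, and allow any number $k$ of instances. For a firm $f$, let $\sigma(f)$ be the set of those $i$ for which $f$ orders $w_1,w_2$ differently in $A_i$ and in $A_1$. Only firms of $Q$ can have $\sigma(f)\neq\emptyset$.

\begin{definition}
Let $f\ne g$ be firms with $\sigma(f)=\sigma(g)\ne\emptyset$. A bundle \emph{witnesses} the arc $f\to g$ if
\[
w_1f,\,w_2g\in M^i\ \text{ for } i\notin\sigma(f),\qquad\text{and}\qquad w_1g,\,w_2f\in M^i\ \text{ for } i\in\sigma(f).
\]
The \emph{exchange graph} $G$ is the directed graph on $Q$ formed by the arcs that have a witness.
\end{definition}

Take a simple directed cycle of $G$, of length $\ell$, and one witness for each of its arcs. All firms on the cycle have the same set $\sigma(f)$. So in every instance, the $\ell$ witnesses match each of $w_1,w_2$ exactly once with each firm on the cycle. The partners of the other workers do not depend on the instance. The witnesses thus form a robust schedule of length $\ell\le q$. We call its average, which lies in $\calR$, a \emph{cycle point}.

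\begin{lemma}\label{lem:witness}
Let $x\in\calR$ and $\theta\in[0,1)$. Either the matchings $\mu^1_\theta,\dots,\mu^k_\theta$ are all equal, or they witness an arc.
\end{lemma}

\begin{proof}
Let $f=\mu^1_\theta(w_1)$ and $g=\mu^1_\theta(w_2)$. By Lemma~\ref{lem:bundle}, each $\mu^i_\theta$ equals $\mu^1_\theta$ or arises from it by exchanging $f$ and $g$. Let $S$ be the set of indices of the second kind, and suppose that $S\ne\emptyset$.

The set $Z=J^i_{w_1f}\cup J^i_{w_2f}$ does not depend on $i$, since it is the complement of the union of the intervals $J^i_{wf}$ with $w\notin P$. If $f$ prefers $w_1$ to $w_2$ in $A_i$, then $J^i_{w_2f}$ is the initial part of $Z$ of length $x_{w_2f}$. Otherwise it is the final part of that length. So $\mu^i_\theta(f)$ depends only on whether $i\in\sigma(f)$. It equals $w_1$ for $i=1\notin\sigma(f)$, and equals $w_2$ exactly for $i\in S$. Hence $S=\sigma(f)$. The same argument gives $S=\sigma(g)$.
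\end{proof}

The following lemma, valid for every $p$, lets us compute $G$.

\begin{lemma}\label{lem:prescribe}
Suppose that a firm $\pi_i(w)$ is given for every $i$ and every $w\in P$. In polynomial time one can find stable matchings $M^i$ of $A_i$ that satisfy $M^i(w)=\pi_i(w)$ for $w\in P$ and agree on all other workers, or report that there are none.
\end{lemma}

\begin{proof}
Solve the linear program in $x^1,\dots,x^k$ that requires $x^i\in\calS_{A_i}$, $x^i_{w\pi_i(w)}=1$ for $w\in P$, and $x^i_{wf}=x^1_{wf}$ for $w\notin P$ and all $f$. The desired matchings would be a solution. Conversely, apply Theorem~\ref{thm:ts} with $\theta=0$ to each $x^i$ in $A_i$. A worker $w\in P$ receives $\pi_i(w)$. A worker outside $P$ has the same row and the same list for all $i$, so it receives the same firm.
\end{proof}

As in the XP algorithm of~\cite{GMRV23}, one can now guess partners. Trying the at most $n^p$ choices with $\pi_1=\dots=\pi_k$ finds a robust stable matching, if there is one, in polynomial time for each fixed $p$.

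\begin{theorem}\label{thm:two}
Let $A_1,\dots,A_k$ be of type $(2,q)$.
\begin{enumerate}
\item $\calR$ is the convex hull of the robust stable matchings and the cycle points. So every vertex is, in each instance, a uniform lottery over at most $q$ stable matchings, and has denominator at most $q$.
\item If a robust stable matching exists, there are robust schedules of all lengths. Otherwise, the lengths of robust schedules are exactly the sums of lengths of directed cycles of $G$, with repetition allowed.
\item Given $T$ in binary, one can decide in polynomial time whether a robust schedule of length $T$ exists. The least length can also be computed in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x\in\calR$. Give each bundle a weight equal to the measure of the set of $\theta$ for which it equals $(\mu^1_\theta,\dots,\mu^k_\theta)$. A bundle whose matchings are all equal is a robust stable matching. By Lemma~\ref{lem:witness}, the other bundles of positive weight can be regarded as the weighted arcs of a multigraph on $Q$.

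These weights form a circulation. To see this, let $f$ lie on an arc, and choose $i\in\sigma(f)$. The bundle at $\theta$ witnesses an arc leaving $f$ exactly when $\theta\in J^1_{w_1f}\setminus J^i_{w_1f}$. It witnesses an arc entering $f$ exactly when $\theta\in J^i_{w_1f}\setminus J^1_{w_1f}$. The two sets have the same measure, because both intervals have length $x_{w_1f}$.

Decompose the circulation into simple directed cycles $C$ with weights $\gamma_C>0$. This writes $x=\int_0^1\mu^1_\theta\,d\theta$ as a convex combination of robust stable matchings and cycle points, in which the point of $C$ has coefficient $\gamma_C|C|$. Part~1 follows.

If $Tx$ is integral, all the weights are multiples of $1/T$, and the $\gamma_C$ can be chosen to be multiples of $1/T$ too. If moreover no robust stable matching exists, then $T=\sum_C(T\gamma_C)|C|$. Conversely, robust schedules can be concatenated. With Lemma~\ref{lem:period}, this proves part~2.

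For part~3, use Lemma~\ref{lem:prescribe} to test for a robust stable matching and to compute $G$. Suppose that there is no such matching. From the powers of the adjacency matrix, compute the set $L$ of those lengths in $\{1,\dots,q\}$ for which $G$ has a closed walk. Sums of elements of $L$ are the same as sums of cycle lengths. If $L$ is empty, no schedule exists. Otherwise the least length is $a=\min L$. A shortest path computation on the residues modulo $a$ finds the smallest sum of elements of $L$ in each residue class that contains one. A schedule of length $T$ exists exactly when the class of $T$ contains such a sum that is at most $T$.
\end{proof}

\subsection{Building instances from scripts}\label{sec:scripts}

From now on $k=2$. All our examples are specified by saying only what happens inside $P\times Q$.

\begin{definition}
A \emph{script} on $P\times Q$ with \emph{slots} $1,\dots,\ell$ consists of partial matchings $N^A_t,N^B_t\subseteq P\times Q$ for $1\le t\le\ell$, such that the following hold for $I\in\{A,B\}$.
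\begin{itemize}
\item[(S1)] $N^A_t$ and $N^B_t$ cover the same agents, for each $t$.
\item[(S2)] For each pair $e$, the slots $t$ with $e\in N^I_t$ are consecutive.
\item[(S3)] For $t<\ell$, the symmetric difference $N^I_t\triangle N^I_{t+1}$ is nonempty and contains no cycle.
\end{itemize}
Its polytope is
\[
\Lambda=\Big\{\lambda\in\RR^\ell:\ \lambda\ge0,\ \ \sum_t\lambda_t=1,\ \ \sum_t\lambda_tN^A_t=\sum_t\lambda_tN^B_t\Big\}.
\]
\end{definition}

A script may have on the order of $pq$ slots. Nevertheless, $O(q)$ unchanged agents suffice to realize it exactly.

\begin{lemma}\label{lem:realize}${}^\dagger$
Given a script with $|P|=p\le|Q|=q$ and any $n\ge30q$, one can construct in time polynomial in $n$ a pair $(A,B)$ of type $(p,q)$, on $n$ workers and $n$ firms, with the following properties.
\begin{enumerate}
\item $A$ has exactly $\ell$ stable matchings $M_1,\dots,M_\ell$. Each $M_t$ contains a pair $e_t$, its \emph{marker}, that lies in none of the others.
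\item The map $\lambda\mapsto x=\sum_t\lambda_tM_t$ is a bijection from $\Lambda$ onto $\calR$.
\end{enumerate}
In particular $\lambda_t=x_{e_t}$, and $\den(x)=\den(\lambda)$ for rational $\lambda$.
\end{lemma}

As a first application, the bound in Theorem~\ref{thm:two} is exact.

\begin{corollary}\label{cor:twotight}
For $q\ge2$ and $n\ge30q$, some pair of type $(2,q)$ on $n$ workers and $n$ firms has a robust polytope with a vertex of denominator $q$. For $q\ge3$, this vertex can be the only point.
\end{corollary}

\begin{proof}
For $q\ge3$, let $Q=\{f_1,\dots,f_q\}$ with indices modulo $q$. For $1\le t\le q$, put
\[
N^A_t=\{w_1f_t,\,w_2f_{t+1}\},\qquad N^B_t=\{w_1f_{t+1},\,w_2f_t\}.
\]
Each pair occurs once in each sequence, and consecutive matchings differ by a path on five agents. So this is a script. Its equations say that all $\lambda_t$ equal $1/q$.

For $q=2$, let $X,Y$ be the two perfect matchings of $P\times Q$, and use the sequences $(X,\emptyset,Y)$ and $(Y,\emptyset,X)$. The equations say that $\lambda_1=\lambda_3$, so $(\frac12,0,\frac12)$ is a vertex of $\Lambda$.
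\end{proof}

\subsection{Three changed workers}\label{sec:three}

Two workers impose one circulation condition on the weights of the slots. Three workers form three pairs, and each pair can impose its own conditions on the same weights. We use one pair to write equations and the other two to copy variables.

Call an equation \emph{unweighted} if each side is a sum of variables. Repeated variables and empty sums are allowed.

\begin{lemma}\label{lem:three}
Consider $m$ unweighted equations in $h\ge1$ variables, where each variable occurs at most $r$ times in total and $r\ge2$. There is a script with three workers and $m+1+2rh$ firms, in which each variable labels $2r$ of the $2rh$ slots, with the following property. The points of $\Lambda$ are exactly the vectors obtained by taking a nonnegative solution whose variables sum to $1/(2r)$, and giving each slot the value of its label.
\end{lemma}

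\begin{proof}
Add one equation, whose left side is the sum of all right sides and whose right side is the sum of all left sides. Each variable now has equally many left and right occurrences, and at most $r$ of each. Add variables to both sides of the new equation until each has exactly $r$ left and $r$ right occurrences. The solutions are unchanged.

The slots are the occurrences, labeled by their variables. The left occurrences come first, sorted by equation, and then the right occurrences, sorted by equation. Create one firm for each equation. For each variable $v$, create \emph{link firms} $\alpha_{v,j}$ and $\beta_{v,j}$, with $j$ modulo $r$. Each slot $t$ receives the firm $g(t)$ of its equation and two link firms
\[
(\alpha(t),\beta(t))=\begin{cases}(\alpha_{v,j},\,\beta_{v,j})&\text{if $t$ is the $j$th left occurrence of $v$,}\\ (\alpha_{v,j},\,\beta_{v,j+1})&\text{if $t$ is the $j$th right occurrence of $v$.}\end{cases}
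\]
Define
\[
X_t=\{w_1g(t),\ w_2\alpha(t),\ w_3\beta(t)\},\qquad Y_t=\{w_2g(t),\ w_3\alpha(t),\ w_1\beta(t)\}.
\]
Put $(N^A_t,N^B_t)=(X_t,Y_t)$ for left slots, and $(N^A_t,N^B_t)=(Y_t,X_t)$ for right slots.

Condition (S1) is clear. In either sequence, a pair with a link firm occurs at most once. A pair with an equation firm occurs, if at all, exactly in the slots of one side of that equation. This gives (S2).

For (S3), note that two slots on the same side share no link firm. In the union of their matchings every firm has at most one neighbor, so there is no cycle. It remains to check the last left slot and the first right slot. A firm common to them is adjacent to $w_1,w_2$ if it is an equation firm, to $w_2,w_3$ if it is an $\alpha$-firm, and to $w_3,w_1$ if it is a $\beta$-firm. A cycle would need all three firms to be common. But since $r\ge2$, no two slots share both link firms. This also shows that consecutive matchings differ.

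In the matrix $X_t-Y_t$, the column of a firm of slot $t$ is a nonzero vector that does not depend on $t$. So $\sum_t\lambda_t(N^A_t-N^B_t)=0$ holds exactly when, for every firm, its left slots and its right slots have the same total weight. For $\alpha_{v,j}$, this equates the $j$th left and $j$th right occurrences of $v$. For $\beta_{v,j+1}$, it equates the $j$th right and $(j+1)$st left occurrences. Together these conditions say that all $2r$ slots labeled $v$ have a common weight. The equation firms then say that the common weights solve the system, and $\sum_t\lambda_t=1$ says that they sum to $1/(2r)$.
\end{proof}

After a translation and the addition of slack variables, every rational polytope has the form in the next theorem.

\begin{theorem}\label{thm:universal}
Let $K=\{y\in\RR^\nu: y\ge0,\ Cy=b\}$ be bounded, where $C$ and $b$ are integral and given in binary. In polynomial time one can construct a pair $(A,B)$ of type $(3,n)$, a positive integer $D$, and worker--firm pairs $c_1,\dots,c_\nu$, such that
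\[
x\ \longmapsto\ y=D\cdot(x_{c_1},\dots,x_{c_\nu})
\]
is a bijection from $\calR$ onto $K$. For rational points, $\den(x)=D\cdot\den(y)$.
\end{theorem}

\begin{proof}
Cramer's rule gives a positive integer $U$, of polynomial bit length, with $K\subseteq[0,U]^\nu$. Let $L\ge0$ be least such that $2^{L+1}$ exceeds $U$ and the absolute values of all entries of $C$ and $b$. Take $2\nu+1$ basic variables $z,u_j,\bar u_j$, with the equations
\[
Cu=bz,\qquad u_j+\bar u_j=Uz\quad(1\le j\le\nu).
\]
For each basic variable $v=v^{(0)}$, add variables $v^{(1)},\dots,v^{(L)}$ and the equations $v^{(s+1)}=v^{(s)}+v^{(s)}$, so that $v^{(s)}=2^sv$. In the displayed equations, move negative terms to the other side and expand the coefficients in binary. The result is an unweighted system of polynomial size. Let $r$ be the maximum of $2$ and the largest number of occurrences of a variable.

In every solution, the variables sum to $(2^{L+1}-1)(\nu U+1)z$. Put
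\[
D=2r\,(2^{L+1}-1)(\nu U+1).
\]
The sum equals $1/(2r)$ exactly when $z=1/D$. A nonnegative solution with $z=1/D$ is determined by $y=Du$, and the vectors $y$ that occur are exactly the points of $K$.

Apply Lemma~\ref{lem:three}, and then Lemma~\ref{lem:realize} with $n=30q$. Let $c_j$ be the marker of a slot labeled $u_j$. This gives the bijection. Every variable is an integer combination of $z=1/D$ and the $u_j=y_j/D$, and these are themselves variables. So $Tx$ is integral exactly when $T/D$ and $(T/D)y$ are integral, which is the last assertion.
\end{proof}

The statement fails for two workers. If $K$ is the single point $(1,2^L)$, then $\calR$ must be a single point of denominator at least $2^L$. For $p=2$, Theorem~\ref{thm:two} would force $n\ge2^L$.

\begin{corollary}\label{cor:hard}
Given a pair of type $(3,n)$ and an integer $T$, it is NP-complete to decide whether a robust schedule of length $T$ exists. This holds even if $T$ is written in unary.
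\end{corollary}

\begin{proof}
By Lemma~\ref{lem:period}, a point $x\in\calR$ with $Tx$ integral is a certificate. For hardness, we reduce from \textsc{Exact Cover}~\cite{Kar72}. It asks whether $K=\{y\ge0:Cy=\mathbf 1\}$ has an integer point, for a $0/1$ matrix $C$ with no zero column. In the proof of Theorem~\ref{thm:universal} we can take $U=1$ and $L=0$, so $D$ is polynomially bounded. A robust schedule of length $T=D$ exists exactly when some $y\in K$ has denominator $1$.
\end{proof}

\subsection{A matching lower bound}\label{sec:lower}

Lemma~\ref{lem:three} uses separate firms for every equation, which gives an exponent of order $q$. To reach $pq$, we reuse the firms with different workers.

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $q_0$ with the following property. For all $3\le p\le q\le n$ with $q\ge q_0$, some pair of type $(p,q)$ on $n$ workers and $n$ firms has a robust polytope consisting of a single point, whose denominator is at least $2^{cpq}$. For this pair, robust schedules exist, and all of them have length at least $2^{cpq}$.
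\end{theorem}

\begin{proof}
Let $q'=\lfloor q/30\rfloor$ and $p'=\min(p,q')$. Then $n\ge30q'$, and for large $q$ we have $p'\ge3$, $q'\ge q/60$ and $p'\ge p/60$. A pair of type $(p',q')$ is also of type $(p,q)$. By Lemmas~\ref{lem:period} and~\ref{lem:realize}, it suffices to give a script on $p'$ workers and $q'$ firms whose polytope is a single point of denominator $2^{\Omega(p'q')}$. The script need not use all these agents.

\emph{Case 1: $p'<16$.} Let $L=\lfloor q'/7\rfloor-1$. Apply Lemma~\ref{lem:three}, with $r=3$, to the equations $v_{s+1}=v_s+v_s$ for $0\le s<L$. The script uses $7(L+1)\le q'$ firms. Its polytope is a single point, one of whose coordinates is $v_0=1/(6(2^{L+1}-1))$. The denominator is $2^{\Omega(q')}=2^{\Omega(p'q')}$.

\emph{Case 2: $p'\ge16$.} Let $a$ be the largest power of two with $2a\le p'$, and let $b$ be the largest odd integer with $2b\le q'$. Then $a$ and $b$ are coprime and at least $7$, and $\ell=ab=\Omega(p'q')$. Choose disjoint two-element sets $P_0,\dots,P_{a-1}$ of workers and $Q_0,\dots,Q_{b-1}$ of firms.

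For $2\le s\le\ell$, let $X_s$ and $Y_s$ be the two perfect matchings of the block $P_{s\bmod a}\times Q_{s\bmod b}$. Put $X_s=Y_s=\emptyset$ for all other $s$. By the Chinese remainder theorem, different blocks share no pair. Blocks whose indices are distinct and differ by at most $4$ share no agent. For $1\le t\le\ell$, define
\[
N^A_t=X_t\cup Y_{t+2}\cup Y_{t+3},\qquad N^B_t=Y_t\cup X_{t+2}\cup X_{t+3}.
\]
Conditions (S1) and (S2) are immediate. The union $N^I_t\cup N^I_{t+1}$ takes at most one matching from each of five consecutive blocks, so it is itself a partial matching. The difference $N^I_t\triangle N^I_{t+1}$ contains a matching of block $t+1$. This gives (S3).

With $\lambda_0=\lambda_{-1}=0$, we have
\[
\sum_{t=1}^{\ell}\lambda_t(N^A_t-N^B_t)=\sum_{s=2}^{\ell}(\lambda_s-\lambda_{s-2}-\lambda_{s-3})(X_s-Y_s).
\]
This vanishes exactly when $\lambda_s=\lambda_{s-2}+\lambda_{s-3}$ for $2\le s\le\ell$. Equivalently $\lambda_s=\rho_s\lambda_1$, where $(\rho_s)=(1,0,1,1,1,2,2,3,4,\dots)$ is the Padovan sequence. So $\Lambda$ is a single point, with $\lambda_1=1/(\rho_1+\dots+\rho_\ell)$. Induction from $\rho_3=\rho_4=\rho_5=1$ gives $\rho_s\ge2^{(s-5)/3}$ for $s\ge3$. The denominator is therefore at least $2^{(\ell-5)/3}$.
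\end{proof}

In both cases $\Omega(pq)$ slots have positive weight, and the markers make the decomposition into stable matchings of $A$ unique. So for $k=2$ and $p\ge3$, the number of matchings in Theorem~\ref{thm:upper} is also optimal up to a constant factor.

\begin{remark}
The long schedules come from requiring exact agreement. For any $x\in\calR$ and any $T$, the sequences $(\mu^i_{j/T})_{0\le j<T}$ use each pair $wf$ either $\lfloor Tx_{wf}\rfloor$ or $\lceil Tx_{wf}\rceil$ times. By Lemma~\ref{lem:bundle}, they agree exactly outside $P\times Q$.
\end{remark}

\begin{remark}
\textbf{Open Problem.} Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the exponent for two instances only up to a constant factor. What is the constant, and how does the largest denominator grow with the number of instances when $p\ge3$?
\end{remark}

\begin{remark}
\textbf{Open Problem.} If the size of the market is not restricted, which polytopes are affinely isomorphic to a robust polytope with two changed workers?
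\end{remark}

\appendix

\section{Omitted Proof}\label{app:proof}

We prove Lemma~\ref{lem:realize}. Add $n-p$ workers and $n-q$ firms to $P\cup Q$, and call them \emph{helpers}. We first extend the partial matchings $N^A_t$ to perfect matchings. We then read the preference lists off the resulting sequences, and determine the robust polytope.

\subsection{Completing the matchings}

\begin{lemma}\label{lem:complete}
One can construct in polynomial time matchings $M_1,\dots,M_\ell$, and pairs $e_t\in M_t$ joining two helpers, such that:
\begin{itemize}
\item[(a)] $M_t\cap(P\times Q)=N^A_t$;
\item[(b)] the slots in which any given pair occurs are consecutive;
\item[(c)] for $t<\ell$, $M_t\triangle M_{t+1}$ is a single cycle, and it contains $e_t$ and $e_{t+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
To form $M_1$, start from $N^A_1$, match the uncovered agents of $P\cup Q$ to helpers, and match the remaining helpers among themselves. Let $e_1$ be any pair of $M_1$ that joins two helpers.

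\emph{From $M_t$ to $M_{t+1}$.} Direct the pairs of $M_t$ from firm to worker, and all other pairs from worker to firm. By (S3), $N^A_t\triangle N^A_{t+1}$ consists of $m_t\ge1$ disjoint directed paths. If a path starts at a worker, then this worker is not covered by $N^A_t$, so it is matched to a helper in $M_t$. Prepend that pair to the path. Similarly, if a path ends at a firm, append the pair of $M_t$ that joins this firm to a helper. Add $e_t$ as one more path. We now have $m_t+1$ disjoint alternating paths, each running from a firm to a worker, and each beginning and ending with a pair of $M_t$.

Call a pair of $M_t$ \emph{idle} if it joins two helpers and is not $e_t$. Idle pairs are disjoint from the paths. Arrange the paths in a cyclic order. Insert two idle pairs into one of the gaps and one idle pair into every other gap, using $m_t+2$ different pairs. Then join the last worker of each piece to the first firm of the next piece. This gives an $M_t$-alternating cycle $\Gamma_t$. Put $M_{t+1}=M_t\triangle\Gamma_t$, and let $e_{t+1}$ be the joining pair between the two consecutive inserted pairs.

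Every joining pair has an end in an inserted pair, and so lies outside $P\times Q$. Hence (a) and (c) hold. Inside $P\times Q$, property (b) is (S2). Outside $P\times Q$, it holds provided that no joining pair has occurred in $M_1,\dots,M_t$.

\emph{Choosing the idle pairs.} Insert them one at a time. When an idle pair $\hat w\hat f$ is placed between a worker $w$ and a firm $f$, require that
\begin{itemize}
\item[(i)] it has not yet been inserted in this step;
\item[(ii)] neither $w\hat f$ nor $\hat wf$ has occurred in $M_1,\dots,M_t$;
\item[(iii)] each of $\hat w,\hat f$ has taken part in fewer than $q$ insertions so far.
\end{itemize}
In the double gap, the second pair is placed between the worker of the first inserted pair and the firm that follows. It remains to show that a suitable idle pair always exists.

Each of the $m_t$ paths contains a worker of $P$, so $m_t\le q$. Thus (i) excludes at most $q+1$ pairs.

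By (S2), each pair of $P\times Q$ lies in at most two of the differences $N^A_t\triangle N^A_{t+1}$, so $\sum_tm_t\le2q^2$. The whole construction therefore makes at most $\sum_t(m_t+2)\le6q^2$ insertions, each involving two helpers. At most $12q$ helpers reach $q$ insertions, so (iii) excludes at most $12q$ pairs.

For (ii), we claim that no agent has had more than $2q+2$ partners. An agent of $P\cup Q$ has at most $q$ partners in $P\cup Q$. It leaves a helper only to take one of these, and by (S2) it takes each of them at most once. So it has at most $q+1$ helpers as partners. A helper changes partner either by an insertion, which happens at most $q$ times, or as an end of one of the $m_t+1$ paths. After a change of the second kind its pair is idle, so its next change is an insertion. It thus changes partner at most $2q+1$ times. This proves the claim, and so (ii) excludes at most $4q+4$ pairs.

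In total at most $17q+5\le22q$ pairs are excluded. The matching $M_t$ has at least $n-p-q-1\ge27q$ idle pairs, so a choice is always possible.
\end{proof}

By (b) and (c), the marker $e_t$ lies in $M_t$ and in no other $M_s$.

\subsection{The two instances}

Put $M^A_t=M_t$ and $M^B_t=(M_t\setminus N^A_t)\cup N^B_t$. By (S1), $M^B_t$ is a perfect matching. By (S2), property (b) holds for this second sequence too.

In the instance $I\in\{A,B\}$, each worker begins its list with its partners in $M^I_1,\dots,M^I_\ell$, in order of appearance. Each firm begins its list with its partners in the reverse order of appearance. The remaining agents follow in order of index. A helper has the same partners in both sequences, and hence the same list in both instances. So $(A,B)$ is of type $(p,q)$.

Each $M^I_t$ is stable in $I$. Indeed, if $w$ prefers $f$ to $M^I_t(w)$, then $wf$ occurs in an earlier slot and not in slot $t$, so $f$ prefers $M^I_t(f)$ to $w$.

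Now let $M$ be any stable matching of $I$. Every firm has its first choice in $M^I_\ell$, so $M^I_\ell$ is the worst stable matching for the workers. Hence every pair of $M$ occurs in some $M^I_t$.

Say that an agent $v$ \emph{moves at step $s$} if $M^I_s(v)\ne M^I_{s+1}(v)$. Such an agent \emph{has made step $s$} in $M$ if $M(v)=M^I_t(v)$ for some $t>s$. Property (b) gives:
\begin{equation}\label{eq:made}
\text{if $M(v)=M^I_t(v)$ and $v$ moves at step $s$, then $v$ has made step $s$ if and only if $s<t$.}
\end{equation}

\begin{lemma}\label{lem:steps}
Let $M$ be stable in $I$.
\begin{enumerate}
\item On each cycle of $M^I_s\triangle M^I_{s+1}$, either all agents have made step $s$ or none has.
\item Let $t$ be a slot. Suppose that for every $s$, each agent that moves at step $s$ has made it if and only if $s<t$. Then $M=M^I_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The stable matching $M'=(M\vee M^I_s)\wedge M^I_{s+1}$ gives every agent $v$ the median of its three partners. The partners $M^I_s(v)$ and $M^I_{s+1}(v)$ are equal or adjacent on the list of $v$. So $M'\subseteq M^I_s\cup M^I_{s+1}$, and an agent $v$ that moves at step $s$ receives $M^I_{s+1}(v)$ exactly when it has made that step. On each cycle, a perfect matching inside this union uses only pairs of $M^I_s$ or only pairs of $M^I_{s+1}$. This proves part~1.

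For part~2, take an agent $v$ and a slot $t'$ with $M(v)=M^I_{t'}(v)$. By~\eqref{eq:made} and the hypothesis, $v$ moves at no step $s$ with $\min(t,t')\le s<\max(t,t')$. Hence $M(v)=M^I_t(v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $M$ be stable in $A$. By (c) and Lemma~\ref{lem:steps}(1), each step has been made by all the agents that move at it, or by none. For $s\le\ell-2$, the worker of $e_{s+1}$ moves at both steps $s$ and $s+1$. So if step $s+1$ has been made, then so has step $s$. The steps made are therefore $1,\dots,t-1$ for some $t$, and $M=M_t$ by Lemma~\ref{lem:steps}(2). This proves part~1.

If $\lambda\in\Lambda$, then $\sum_t\lambda_tM^A_t=\sum_t\lambda_tM^B_t$, so this point lies in $\calR$. The markers show that the map is injective.

For surjectivity, let $x\in\calR$ and $\theta\in[0,1)$. By part~1, $\mu^A_\theta=M^A_t$ for some $t$. By Lemma~\ref{lem:bundle}, every helper has the same partner in $\mu^B_\theta$ as in $M^A_t$, and hence as in $M^B_t$. By (S3), every cycle of $M^B_s\triangle M^B_{s+1}$ contains a helper. By~\eqref{eq:made}, this helper has made step $s$ in $\mu^B_\theta$ if and only if $s<t$. The two parts of Lemma~\ref{lem:steps} now give $\mu^B_\theta=M^B_t$.

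Let $\lambda_t$ be the measure of the set of $\theta$ with $\mu^A_\theta=M^A_t$. Integrating over $\theta$ gives
\[
\sum_t\lambda_tM^A_t=x=\sum_t\lambda_tM^B_t .
\]
Restricting this identity to $P\times Q$ shows that $\lambda\in\Lambda$.
\end{proof}

\end{document}
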